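# Near-Optimal Rates and a Computational Threshold for Curriculum Learning with Shared Linear Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tasks that share a representation rarely share a noise level, and they are often presented from easy to hard. We study what this order is worth in multi-task linear regression, with arbitrary unknown noise levels and as few as $\widetilde O(k)$ samples per task, where $k$ is the representation dimension. Given the order, a nearly linear-time gradient method attains the minimax error for every noise profile, up to logarithmic factors. Without the order, a self-paced version succeeds if the pooled signal exceeds a spectral threshold, or if the difficulties form a *ladder* in which each level teaches enough to recognize the next. If both conditions fail, low-degree polynomial estimators learn nothing. The two criteria match up to factors polynomial in $k$, the degree and logarithms. Under the bipartite planted clique conjecture, shuffling a data set can therefore turn a nearly linear-time problem into one that no polynomial-time algorithm solves.

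## 1 Introduction

Multi-task learning (MTL) pools related tasks to learn a common representation. In its basic model, each of $T$ regression tasks provides $N$ samples in $\mathbb R^d$, and all regression vectors lie in one unknown $k$-dimensional subspace. Ding, Du and Fang (2026) showed that a first-order likelihood method attains the near-optimal error $\widetilde O(dk/(NT))$ in this model. They also considered unequal noise levels and argued for a *curriculum*, in which tasks are learned in order of increasing noise.

That argument compares two upper bounds, so it does not show that a learner without the order must do worse. It also requires $N\ge d$ and at least $d$ tasks per noise level. Two questions remain. *What is the best possible error for a given collection of noise levels? When does an efficient learner need the curriculum?*

Let $a_t$ be $N$ times the fraction of the label variance of task $t$ that is signal. We call $a_t$ the *strength* of the task. For this discussion, take $k=1$ and ignore logarithms.

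With a curriculum, it is optimal to train on the best prefix of the task list. Without one, the learner must find the easy tasks itself. A task reveals its own difficulty when $a_t\gtrsim\sqrt d$. Identified tasks of total strength $A\le d$ can yield a representation whose squared correlation with the truth is $A/d$. This representation exposes every task of strength at least $d/A$, and the process repeats. It runs to completion if

$$h\sum_{t:\,a_t\ge h}a_t\ \gtrsim\ d\qquad\text{for every }1\le h\le\sqrt d .$$

The alternative is to pool all tasks, which works if $\sum_ta_t\gtrsim d+\sqrt{dT}$. We prove that low-degree estimators have no third route. One missing rung stops all of them, even when the data determine the representation accurately.

**Table 1.** Guarantees for linear MTL.

| Result | Samples per task | Noise levels | Order used | Guarantee |
|---|---|---|---|---|
| Niu et al. (2024) | at least 2 | constant order | no | near-optimal rate |
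| Ding et al. (2026), curriculum | at least $d$ | at least $d$ tasks per level | yes | upper bound |
| Theorems 5.1 and 5.2 | $\widetilde\Omega(k)$ | arbitrary, unknown | yes | near-optimal rate for every profile |
| Theorems 5.4 and 5.5 | $\widetilde\Omega(k)$ | arbitrary, unknown | no | algorithm and low-degree threshold |

**Our Contributions.**

1. We find the minimax error for every noise profile when $N\le d$, up to logarithms. Given only the order, it is attained from random initialization in time $\widetilde O(NTdk)$.
2. We give a criterion for learning without the order, an efficient algorithm that succeeds under it, and a matching low-degree lower bound.
3. We separate ordered from shuffled data for all polynomial-time algorithms, assuming the bipartite planted clique conjecture.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $[m]=\{1,\dots,m\}$. The map $\mathrm{orth}$ returns an orthonormal basis of a column space. The letters $c,C$ denote positive absolute constants. Fix $\delta\in(0,1/4)$ and put

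$$\ell=\lceil\log(dNT/\delta)\rceil,\qquad \Lambda=\ell^{C_0},$$

where $C_0$ is a sufficiently large constant. We write $f\lesssim g$ if $f\le \ell^Cg$ with $C$ independent of $C_0$.

## 2 Related Work

**Multi-Task Learning.** Guarantees for shared linear representations were given by Du et al. (2021), Tripuraneni et al. (2021) and Thekumparampil et al. (2021). For diverse tasks and constant noise, Niu et al. (2024) found the rate $\frac{dk}{NT}(1+\frac kN)$. Cai et al. (2026) obtain sharp subspace rates and list unequal tasks as an open direction. Our training step combines the alternation of Thekumparampil et al. and of Nayer and Vaswani (2023) with the preconditioner of Tong et al. (2021). Its extra width is the oversampling device of the noisy power method (Hardt and Price, 2014).

**Curriculum Learning.** Curricula were proposed by Bengio et al. (2009), and self-paced selection of small-loss examples by Kumar et al. (2010). Xu and Tewari (2022) and Cohen et al. (2024) study the statistical value of choosing which tasks to sample. Abbe et al. (2023) separate curriculum from shuffled training for noisy gradient descent on parities. Our lower bounds are not tied to a training rule, and they allow the learner to try to sort the data itself.

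**Sparse PCA and Low-Degree Bounds.** Finding the easy tasks resembles finding the support in sparse PCA. Our first rung is the analogue of diagonal thresholding (Johnstone and Lu, 2009), and its $\sqrt d$ scale is that of estimating explained variance (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Upper bounds that grow a support from its largest entries appear in Ma (2013) and Xu, Wang and Eldar (2025). Our lower bound starts from the cumulant inequality of Schramm and Wein (2022). The additional difficulty is that some tasks are identifiable and give the learner a real head start. Our reduction uses the Gaussianization of Ma and Wu (2015).

## 3 Problem Formulation

**Setup.** The unknown representation $B^*\in\mathbb R^{d\times k}$ has singular values in $[1/2,2]$, and $U^*=\mathrm{orth}(B^*)$. Task $t$ provides $X_t\in\mathbb R^{N\times d}$ and

$$y_t=X_tv_t+\sigma_tz_t,\qquad v_t=\sqrt{\rho_t}\,B^*u_t,\qquad \rho_t=1-\sigma_t^2 .$$

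Labels are thus scaled to have variance of order one. The *profile* $0\le\sigma_1\le\dots\le\sigma_T\le1$ is arbitrary, and the strengths are $a_t=N\rho_t$. The learner knows $k$, but neither the profile nor the heads $u_t$. A learner *with a curriculum* receives the tasks in the order $1,\dots,T$. A learner *without a curriculum* receives them shuffled.

**Data Assumption.** The following holds throughout.

**Assumption 3.1.** The entries of $X_t$ and $z_t$ are standard Gaussian, each $u_t$ is uniform on the unit sphere of $\mathbb R^k$, and all these variables are independent. Moreover, $\min(N,d)\ge\Lambda k$.

**Estimation Error.** For $B$ with orthonormal columns, let $\sin(B)=\|(I-BB^\top)U^*\|$, and define $\cos(B)$ and $\tan(B)$ from the same angle. The error of an estimate $\widehat B\in\mathbb R^{d\times k}$ is $\sin^2(\widehat B)$. The *rate of prefix $m$* is

$$\varepsilon_m^2=\sigma_m^2\,\frac{dk}{m\,a_m}\Big(1+\frac k{a_m}\Big).$$

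Division by zero and minima over empty sets give $+\infty$.

## 4 Algorithm

Split each task into $C\ell^3$ batches of size $n=\lfloor N/(C\ell^3)\rfloor$. Every operation below uses a fresh batch, again written $(X_t,y_t)$. Let $r=C_1(k+\ell)$ for a large constant $C_1$. For a set $S$ of tasks, let

$$\widehat{\mathcal L}(B,W)=\frac1{2n}\sum_{t\in S}\|y_t-X_tBw_t\|^2.$$

**Algorithm 1: Train$(S)$.**

1. Draw $G_0\in\mathbb R^{d\times r}$ and heads $\widehat w_t\in\mathbb R^r$ with standard Gaussian entries. Set $B=\mathrm{orth}\big[G_0,\ \sum_{t\in S}X_t^\top y_t\widehat w_t^\top\big]$.
2. Repeat $C\ell$ times: fit $\widehat w_t=\arg\min_w\|y_t-X_tBw\|$ for $t\in S$, and then set
$$B\leftarrow\mathrm{orth}\big(B\widehat W\widehat W^\top-\nabla_B\widehat{\mathcal L}(B,\widehat W)\big).$$

The update is a gradient step preconditioned by $(\widehat W\widehat W^\top)^{-1}$, followed by orthonormalization.

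**Algorithm 2: Curriculum training.** Return the joint span of Train$([2^i])$ over all $2^i\le T$.

**Algorithm 3: Self-paced training.** Assign the tasks independently and uniformly to $J=C\ell$ groups. Start with an empty $B$. For each group in turn:

1. Fit the heads on $B$ and compute three scores for each task:
$$g_t^{(1)}=\frac1n\sqrt{\langle X_t^\top y_t,\,X_t'^\top y_t'\rangle_+},\qquad g_t^{(2)}=\|\widehat w_t\|,\qquad g_t^{(3)}=\frac{\|y_t-X_tB\widehat w_t\|}{\sqrt{n-\mathrm{rank}B}}.$$
The first uses two batches. The third is the residual of the head fit.
2. Let $\eta=c/\ell$. For every power $\theta$ of $1+\eta$ in $[e^{-\ell},1]$, run Train on the subsets $\{g_t^{(1)}\ge\theta\}$, $\{g_t^{(2)}\ge\theta\}$ and $\{g_t^{(3)}\le\theta\}$ of the group. Also run it on the whole group.
3. Add all the outputs to the span of $B$.

**Output step.** Algorithms 2 and 3 return spans of dimension at most $R=Cr\ell^3$. Run the chosen algorithm twice on disjoint batches, and let $P_1,P_2$ be the projections onto the two spans. Output the top $k$ eigenvectors $\widehat B$ of $P_1+P_2$. This keeps the directions on which the runs agree, so no prefix or threshold has to be selected. The total time is $\widetilde O(NTdk)$.

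## 5 Theoretical Analysis

### 5.1 Learning with a Curriculum

Call $m\le T$ *admissible* if $m\ge\Lambda k(1+d/N)$.

**Theorem 5.1.** With probability at least $1-\delta$, Algorithm 2 satisfies

$$\sin^2(\widehat B)\ \lesssim\ \min_{m\text{ admissible}}\varepsilon_m^2+\delta .$$

**Theorem 5.2.** Let $N\le d$. For every profile and every estimator, even one that knows each $\sigma_t$,

$$\sup_{B^*}\mathbb E\sin^2(\widehat B)\ \ge\ c\min\Big\{1,\ \frac1\ell\min_{m\ge dk/(4N)}\varepsilon_m^2\Big\}.$$

**Remark 5.3.** The two bounds differ by logarithmic factors, in the error and in the shortest allowed prefix. The restriction on $m$ is a few-shot effect: tasks with fewer than order $dk$ samples in total cannot determine the representation, however clean they are. For equal constant noise, $m=T$ recovers the rate of Niu et al. (2024). By Lemma B.1, refitting the heads gives $\|\widehat B\widehat w_t-v_t\|^2\lesssim\sin^2(\widehat B)+\sigma_t^2k/N$ for every task.

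### 5.2 Learning without a Curriculum

The *pooling* and *ladder* conditions are

$$\sum_{t>\Lambda k}a_t\ \ge\ \Lambda k\,(d+\sqrt{dT}),\tag{P}$$

$$h\sum_{t>\Lambda k:\ a_t\ge\Lambda h}a_t\ \ge\ \Lambda dk^2\qquad\text{for all }h\in[k,\max(k,\sqrt d)].\tag{L}$$

**Theorem 5.4.** Suppose (P) or (L) holds. With probability at least $1-\delta$, Algorithm 3 satisfies $\sin^2(\widehat B)\le1/\ell$ and

$$\sin^2(\widehat B)\ \lesssim\ \min\{\varepsilon_m^2:\ m\text{ admissible},\ a_m\ge\Lambda k\}+\delta .$$

Up to logarithms, $a_m\ge\Lambda k$ says that task $m$ could be learned if $B^*$ were known. On prefixes of such tasks, self-paced training matches the curriculum.

For the converse we use low-degree polynomials, a standard model of efficient estimation (Schramm and Wein, 2022). In the *random instance* of a profile, $B^*$ has independent $\mathcal N(0,1/d)$ entries, conditioned on having singular values in $[1/2,2]$. The $T$ noise levels are drawn independently and uniformly from the profile.

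**Theorem 5.5.** Let $T\ge d$ and $\sigma_1^2\ge1/2$. Suppose that for some $h\ge1$, $D\ge1$ and $\Gamma\ge(kD\ell)^C$,

$$h\le\frac{\sqrt d}\Gamma,\qquad h\sum_{t:\,a_t>h}a_t\le\frac d\Gamma,\qquad\sum_ta_t\le\frac{\sqrt{dT}}\Gamma .\tag{H}$$

In the random instance, every matrix $F$ whose entries are polynomials of degree at most $D$ in the data satisfies

$$\mathbb E\|F-B^*B^{*\top}\|_F^2\ \ge\ (1-C\Gamma^{-1/2})\,\mathbb E\|B^*B^{*\top}\|_F^2 .$$

This remains true if the tasks with $a_t>h$ are pointed out, their heads and noise levels are revealed, and $F$ depends on them arbitrarily.

Such an estimator is *trivial*: it does essentially no better than zero. The proof expands its correlation with the truth in connected diagrams. The three inequalities in (H) control the cycles, leaves and vertices of a diagram, respectively.

**Remark 5.6 (the conditions are complementary).** Let $N\le d$, $\sigma_1^2\ge1/2$ and $\Gamma=(kD\ell)^C\le\sqrt d$, with $C$ large relative to $C_0$. Put $A=\sum_ta_t$. If $A\le d/\Gamma$, Theorem 5.2 rules out consistent estimation. If instead $A>d/\Gamma$ and Theorem 5.5 does not apply, then one of the following holds:

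- $A>\max(d,\sqrt{dT})/\Gamma$;
- $h\sum_{a_t>h}a_t>d/\Gamma$ for all $h\in[1,\sqrt d/\Gamma]$.

Multiply $N$ by $\Gamma^2$ and repeat each profile entry $\Gamma^2$ times. The first case then gives (P). The second gives (L) at level $h'$ by taking $h=\max(1,h'/\Gamma)$.

The *bipartite planted clique conjecture* (Brennan and Bresler, 2020) concerns a uniformly random $d\times T$ binary matrix, with $d$ and $T$ polynomially related. It asserts that no polynomial-time test detects, with vanishing error, a randomly placed all-ones $K\times m$ submatrix when $K=o(\sqrt d)$ and $m=o(\sqrt T)$.

**Corollary 5.7.** Let $k=1$ and $\delta=1/d$. In each profile below, unlisted tasks have $\sigma_t=1$.

1. *The gap is computational.* Let $N=d^{1/4}$ and $T=d^2$, with $d$ tasks having $\sigma_t^2=1/2$. With a curriculum, error $\widetilde O(d^{-1/4})$ is attained in nearly linear time. Without it, exhaustive search attains the same error, but estimators of degree $d^c$ are trivial.
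2. *One rung matters.* Let $N=d$ and $T=d^{1.2}$, with $d^{0.05}$, $d^{0.45}$ and $d^{0.85}$ tasks of strengths $d^{0.6}$, $d^{0.4}$ and $d^{0.2}$, respectively. Algorithm 3 attains error $\widetilde O(d^{-0.05})$. If the middle level is replaced by pure noise, Algorithm 2 still attains this error, but without a curriculum estimators of degree $d^c$ are trivial.
3. *All polynomial-time algorithms.* Assume the conjecture above. For $N=T=d^2$ there is a profile on which Algorithm 2 has error $\widetilde O(d^{-0.3})$, while no polynomial-time learner without a curriculum has error at most $1/2$ with probability $1-o(1)$ for every $B^*$.

## 6 Conclusion

An easy-to-hard order suffices to learn a shared linear representation near-optimally in nearly linear time. Self-paced learning can replace the order when the tasks are strong on average or their difficulties have no large gap. Otherwise, low-degree estimators cannot replace it.

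The results assume Gaussian covariates and random heads, and the algorithms split samples. The threshold without a curriculum is sharp only up to powers of $k$. Its lower bound for general profiles concerns low-degree estimators and noise bounded away from zero.

## A Appendix

### A.1 Preliminary

"With high probability" (w.h.p.) means with failure probability at most $e^{-C\ell}$, for $C$ as large as needed. We take a union bound over the polynomially many such events. Bernstein's inequality, net arguments and singular value bounds for Gaussian matrices are used as in Vershynin (2018).

For a set $S$ of tasks, let $\lambda(S)$ be the $k$-th largest eigenvalue of $\sum_{t\in S}v_tv_t^\top$, and put

$$\alpha(S)=\frac d{n\lambda(S)},\qquad\gamma(S)=\frac{d|S|}{(n\lambda(S))^2}.$$

If $S$ is chosen independently of its heads and $|S|\ge Ck\ell$, Lemma C.1 gives, w.h.p.,

$$\lambda(S)\ge\frac{|S|}{8k}\min_{t\in S}\rho_t.\tag{1}$$

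If $|S|\gtrsim m$ and $\lambda(S)\gtrsim|S|\rho_m/k$, then

$$\alpha(S)\lesssim\frac{dk}{ma_m},\qquad\gamma(S)\lesssim\frac{dk^2}{ma_m^2}.\tag{2}$$

By Lemma B.4, it suffices to bound the error of the span returned by one run. Enlarging a span never increases its error.

### A.2 Proof of Theorem 5.1

Fix an admissible $m$, and let $S$ be the longest dyadic prefix contained in $[m]$. By (1), it satisfies (2). If $\alpha+\gamma\le c_0$, Lemma B.2 gives error $\lesssim\varepsilon_m^2+e^{-\ell}$.

Otherwise $\frac{dk}{ma_m}(1+\frac k{a_m})\gtrsim1$. Admissibility and $N\ge\Lambda k$ then force $\rho_m\le1/2$. Hence $\varepsilon_m^2\gtrsim1$ and the bound is trivial. ∎

### A.3 Proof of Theorem 5.2

We may assume that $\varepsilon^2:=\min_{m\ge dk/(4N)}\varepsilon_m^2$ is positive.

**The prior.** Take $B^*=\binom{I_k}{\Theta}$, where $\Theta$ has $p=(d-k)k\ge dk/2$ entries. Give $\Theta$ the density proportional to $\varphi(\Theta)\psi(\|\Theta\|)^2$. Here $\varphi$ is the density of independent $\mathcal N(0,1/(9d))$ entries, and $\psi$ equals $1$ on $[0,1]$, decreases linearly to $0$ at $3/2$, and vanishes afterwards. Every such $B^*$ is allowed. The normalizing constant is at least $1/2$, so the Fisher information of the prior has trace at most $Cd^2k$.

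Given $\widehat B$, choose $\widehat\Theta$ with $\|\widehat\Theta\|\le3/2$ whose span is nearest to $\widehat B$. The matrix $[-\widehat\Theta,\ I]$ annihilates this span and maps $B^*$ to $\Theta-\widehat\Theta$. Hence

$$\|\widehat\Theta-\Theta\|_F^2\le Ck\sin^2(\widehat B).$$

**Side information.** Reveal all covariates, and the heads of the tasks with $t<dk/(4N)$ or $a_t\ge k/2$. The tasks with $t<dk/(4N)$ depend on $\Theta$ through at most $p/2$ linear functionals. Reveal these functionals and discard those tasks.

Apply Lemma C.2 along $\lceil p/2\rceil$ orthonormal directions annihilated by the functionals. Cauchy–Schwarz and Jensen's inequality give

$$\mathbb E\|\widehat\Theta-\Theta\|_F^2\ge\frac{(p/2)^2}{Cd^2k+\sum_{t\ge dk/(4N)}I_t},\tag{3}$$

where $I_t$ is the expected squared norm of the score of task $t$ with respect to $\Theta$.

**Information per task.** If the head is revealed, then $I_t\le da_t/\sigma_t^2$. Otherwise $a_t<k/2$ and $\sigma_t^2\ge1/2$. Drop the index $t$, and let $\langle\cdot\rangle$ denote the posterior average over $u$ given $(X,y,B^*)$. The score is a submatrix of

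$$\frac{\sqrt\rho}{\sigma^2}X^\top\big(y\langle u\rangle^\top-\sqrt\rho\,XB^*\langle uu^\top\rangle\big).$$

The second term contributes at most $C\rho^2dN\le Cda^2/k$.

For the first term, note that $\mathbb Ee^{b^\top u}\le e^{\|b\|^2/(2k)}$. The variational formula for relative entropy therefore gives $\|\langle u\rangle\|^2\le\frac2k\mathrm{KL}(\text{posterior}\,\|\,\text{prior})$. The mean of this divergence is the mutual information between $u$ and $y$ given $(X,B^*)$, which is at most $\rho\,\mathbb E\|XB^*u\|^2/(2\sigma^2)\le4a$.

Outside an event of probability $e^{-cN}$, we have $\|X\|^2\le Cd$ and $\|y\|^2\le CN$. Thus $I_t\le Cda_t^2/k+CdNe^{-cN}$, and the remainder terms sum to at most $1$ over all tasks.

In both cases, apart from these remainders,

$$I_t\le\frac{Cda_t}{\sigma_t^2(1+k/a_t)}=\frac{Cd^2k}{t\,\varepsilon_t^2}.$$

The denominator of (3) is therefore at most $Cd^2k(1+\ell/\varepsilon^2)$, which proves the theorem. ∎

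### A.4 Proof of Theorem 5.4

W.h.p., each group contains at least $m/(2J)$ of the first $m$ tasks, for every $m\ge\Lambda k$. Condition on such an assignment. The heads of the current group are independent of the current $B$.

**Accuracy of the scores.** Write $X_t^\top y_t/n=v_t+\xi_t$. By Lemma B.1 and its proof, w.h.p. $\|\xi_t\|\le C\sqrt{d/n}$, and $|x^\top\xi_t|\le C\|x\|\sqrt{\ell/n}$ for any fixed $x$. For two independent batches this gives

$$\big|\langle v_t+\xi_t,v_t+\xi_t'\rangle-\|v_t\|^2\big|\le C\|v_t\|\sqrt{\ell/n}+C\sqrt{d\ell}/n .$$

So Lemma B.3 applies to $g^{(1)}$ with $M=B^*$, $q\ge1/4$ and $\nu^2\lesssim\sqrt d/N$. By Lemma B.1(a), it applies to $g^{(2)}$ with $M=B^\top B^*$, $q\ge\cos^2(B)/4$ and $\nu^2\lesssim k/N$.

**Phase I: reaching error $\lesssim1/\Lambda$.** We use the following consequence of the harmonic sum bound. Every set $\mathcal I$ of indices contains an $m$ with $ma_m\ge\frac1{2\ell}\sum_{t\in\mathcal I}a_t$.

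Under (P), this gives $m>\Lambda k$ with $ma_m\gtrsim\Lambda k(d+\sqrt{dT})$. Apply (1) to the part of $[m]$ in the first group. The whole group then has $n\lambda\gtrsim\Lambda(d+\sqrt{dT})$, so $\alpha+\gamma\lesssim1/\Lambda$. Lemma B.2 completes the phase.

Under (L), use the levels $h_1=\max(k,\sqrt d)$ and $h_{j+1}=\max(k,h_j/2)$. We claim that after round $j$,

$$\tan^2(B)\lesssim\frac{h_j}{\Lambda k},\qquad\text{and in particular}\qquad\cos^2(B)\ge\frac k{2h_j}.\tag{4}$$

By (L), there is $m>\Lambda k$ with $a_m\ge\Lambda h_j$ and $ma_m\gtrsim\Lambda dk^2/h_j$.

- For $j=1$, we have $a_m\ge\Lambda\sqrt d$, so Lemma B.3 applies to $g^{(1)}$.
- For $j>1$, the induction hypothesis gives $a_mq\ge\Lambda k/16$, so it applies to $g^{(2)}$.

In either case one candidate set satisfies (2). For this set, $\alpha\lesssim h_j/(\Lambda k)$ and $\gamma\lesssim\Lambda^{-2}$. Lemma B.2 gives (4), with a logarithmic factor that does not depend on $j$. After $O(\ell)$ rounds $h_j=k$, and the phase is complete.

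**Phase II: reaching the rate.** Fix an admissible $m$ with $a_m\ge\Lambda k$. Suppose first that $\sigma_m^2\ge c/\ell^2$. Lemma B.3, applied to $g^{(2)}$, yields a set satisfying (2). As in Section A.2, either Lemma B.2 gives error $\lesssim\alpha+\gamma+e^{-\ell}\lesssim\varepsilon_m^2+e^{-\ell}$, or the claimed bound is trivial.

Now suppose $\sigma_m^2<c/\ell^2$. Let $b=\sin^2(B)$ be the current error, and put $\theta_0^2=C\ell^2(\sigma_m^2+b+e^{-\ell})$. For $c$ small enough, Phase I ensures $\theta_0\le1/4$.

By Lemma B.1(a), w.h.p. $g_t^{(3)}=(1\pm\eta/4)s_t$, where $\sigma_t\le s_t\le\sigma_t+2\sqrt b$. Hence, within the current group and for $\theta\in[\theta_0,2\theta_0]$,

$$\{\sigma_t\le\theta/(1+\eta)\}\ \subseteq\ S:=\{g_t^{(3)}\le\theta\}\ \subseteq\ \{\sigma_t\le\theta(1+\eta)\}.$$

The inner set contains the group's part of $[m]$. A count between $1$ and $T$ can double at most $\log_2T$ times. So for some grid value of $\theta$, the outer set is at most twice as large as the inner set.

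This choice of $\theta$ does not depend on the group's heads. By (1), $\lambda(S)\ge c|S|/k$, and therefore $\alpha+\gamma\lesssim dk/(mN)$. Lemma B.2 bounds the next error by

$$b^+\lesssim(\sigma_m^2+b)\frac{dk}{mN}+e^{-\ell}.$$

Since $m$ is admissible, the coefficient of $b$ is at most $1/2$. After $O(\ell)$ more rounds, $b\lesssim\varepsilon_m^2+e^{-\ell}$. ∎

### A.5 Proof of Theorem 5.5

Write $B=B^*$ and $\omega_t=\sqrt{\rho_t}u_t$. Call a task *visible* if $a_t>h$, and *hidden* otherwise.

By (H) and $T\ge d$, at least half of the profile is hidden. The mean strength $\bar a$ of a hidden task therefore satisfies

$$\bar a\le h,\qquad T\bar a^2\le4d/\Gamma^2.\tag{5}$$

**Step 1: condition on the visible tasks.** Reveal their identities, parameters and data. Under the unconditioned Gaussian prior, the posterior is $B=\mu+G$, where $G$ is centered Gaussian with covariance

$$\Sigma=(dI+H)^{-1},\qquad H=\sum_{t\text{ visible}}\sigma_t^{-2}X_t^\top X_t\otimes\omega_t\omega_t^\top .$$

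Thus $\|\Sigma\|_F^2\le k/d$. The matrix $\Delta=\mathbb E[G^\top G]-I_k$ is negative semidefinite, so $\|\Delta\|_F\le k-\operatorname{tr}\Sigma$. Moreover,

$$\mathbb E\|\mu\|_F^2=\mathbb E(k-\operatorname{tr}\Sigma)\le\frac{\mathbb E\operatorname{tr}H}{d^2}\le\frac2{\Gamma h}.$$

The actual prior is conditioned on an event $\mathcal E$ of probability at least $1-e^{-cd}$. The actual posterior is the Gaussian posterior conditioned on $\mathcal E$. By Markov's inequality, with probability at least $1-C\Gamma^{-1/2}$, the Gaussian posterior gives $\mathcal E^c$ mass at most $e^{-cd/2}$ and

$$q:=\max(\|\mu\|_F^2,\|\Delta\|_F)\le\frac1{h\sqrt\Gamma}.\tag{6}$$

Fix side information with these properties.

**Step 2: pass to cumulants.** Given $(B,\omega_t)$, a hidden sample $(x,y)$ is Gaussian with covariance $\begin{pmatrix}I&v_t\\v_t^\top&\|v_t\|^2+\sigma_t^2\end{pmatrix}$. Its nontrivial $2\times2$ block has determinant at least $1/2$ and trace at most $4$. So the covariance is at least $I/8$, and the hidden data contain independent additive $\mathcal N(0,1/8)$ noise.

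Give task $t$ dual variables $Z_t\in\mathbb R^{N\times d}$ and $s_t\in\mathbb R^N$. Its conditional moment generating function is $e^{(\|Z_t\|_F^2+\|s_t\|^2)/2}\,e^{\psi_t(B)}$, where

$$\psi_t(B)=\log\mathbb E_\omega\exp\Big(s_t^\top Z_tB\omega+\tfrac12\|s_t\|^2\,\omega^\top(B^\top B-I)\omega\Big)$$

and $\omega$ follows the hidden law. Consider the power series

$$\Phi=\frac{\mathbb E\big[BB^\top e^{\sum_t\psi_t(B)}\big]}{\mathbb E\big[e^{\sum_t\psi_t(B)}\big]}.$$

For a series with coefficients $\Phi_\beta$, put $\|\Phi\|_*^2=\sum_{|\beta|\le D}8^{|\beta|}\beta!\,\|\Phi_\beta\|_F^2$. By Lemma C.3, applied to each entry, a polynomial of degree $D$ improves on the conditional risk of the zero estimator by at most $\|\Phi\|_*^2$.

We may drop the conditioning on $\mathcal E$ and treat $\Phi$ as a formal series. Indeed, a coefficient of degree $i\le D$ in its numerator or denominator is the mean of a polynomial in $B$ with Gaussian $L^2$ norm at most $(dNTD)^{C(i+1)}$. By Cauchy–Schwarz, the conditioning changes it by at most $e^{-c'd}$ times this bound.

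The denominator has constant term $1$. Each coefficient of $\Phi$ is therefore a sum of at most $(2D)^{CD}$ products of these coefficients, of total degree at most $D$. So $\|\Phi\|_*$ changes by at most $e^{-c'd+CD\ell}\le1/\Gamma$, because $D\ell\le\Gamma\le\sqrt d$.

In terms of joint cumulants over the Gaussian matrix $B$,

$$\Phi=\sum_{b\ge0}\frac1{b!}\sum_{t_1,\dots,t_b}\kappa\big(BB^\top,\psi_{t_1},\dots,\psi_{t_b}\big).\tag{7}$$

**Step 3: vertices.** Expanding the logarithm gives

$$\psi_t=\sum_{j_1+j_2\ge1}\frac{\big\langle K_{j_1,j_2},\ (B^\top Z_t^\top s_t)^{\otimes j_1}\otimes\big(\|s_t\|^2(B^\top B-I)\big)^{\otimes j_2}\big\rangle}{j_1!\,j_2!\,2^{j_2}},$$

where $K_{j_1,j_2}$ is the joint cumulant tensor of $j_1$ copies of $\omega$ and $j_2$ copies of $\omega\omega^\top$. Call such a term a *vertex* with $j=j_1+2j_2$ *legs*. The two legs of a factor $B^\top B-I$ are *twins*. The vertex has degree between $j$ and $2j$ in the dual variables.

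Odd moments of $\omega$ vanish, so only even $j\ge2$ occur. For even $i\ge2$,

$$\|\mathbb E\,\omega^{\otimes i}\|_F\le\mathbb E\rho^{i/2}\le N^{-i/2}\,\bar a\,h^{i/2-1}.$$

The moment–cumulant formula and $\bar a\le h$ give $\|K_{j_1,j_2}\|_F\le j^{2j}N^{-j/2}\bar ah^{j/2-1}$.

Each of the $j_1+j_2\le j$ sums over sample indices contributes an identity matrix of Frobenius norm $\sqrt N$. Different tasks contribute orthogonal tensors. Hence, by (5), the vertex tensor with its sample and task indices has squared norm at most

$$j^{4j}\,T\bar a^2h^{j-2}\le j^{4j}\,\frac{4d}{\Gamma^2}\,h^{j-2}.\tag{8}$$

The target $BB^\top$ is a *root* with two legs and tensor $I_k$.

**Step 4: diagrams.** By Wick's formula for cumulants (Janson, 1997), (7) is a sum over connected diagrams on the root and the $b$ vertices. Each leg is either a *leaf*, which carries $\mu$, or is joined to another leg by a *link*, which carries $\Sigma$. A link between twins combines with the term $-I$ to give $\Delta$. We count $\Delta$ as two leaves, so no remaining link joins twins.

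The coefficient tensor of a diagram is obtained by contracting indices among the root, the vertex tensors, and copies of $\Sigma$, $\mu$ and $\Delta$. No tensor is contracted with itself. Merging the tensors one at a time and using Cauchy–Schwarz shows that the Frobenius norm of the result is at most the product of their norms.

Suppose the diagram has $e$ links and $p$ leaves, and its vertices have $L\le D$ legs in total. Then $2e+p=L+2$, and connectedness gives $e\ge b$. By (6), (8) and (H), its squared norm is at most

$$\begin{aligned}kD^{4L}\Big(\frac{4d}{\Gamma^2}\Big)^bh^{L-2b}\Big(\frac kd\Big)^eq^p&=\frac{k^{e+1}D^{4L}}{h^2}\Big(\frac4{\Gamma^2}\Big)^b\Big(\frac{h^2}d\Big)^{e-b}(hq)^p\\&\le\big((2kD)^C\,\Gamma^{-1/2}\big)^{L+2}.\end{aligned}$$

A homogeneous polynomial of degree $i\le\min(D,2L)$ has squared $*$-norm at most $8^ii!\le(8D)^{2L}$ times the squared norm of any tensor representing it. There are at most $(2D)^{C(L+2)}$ diagrams for each $L$. Therefore

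$$\|\Phi\|_*\le\sum_{L\ge0}\big((2kD)^C\,\Gamma^{-1/4}\big)^{L+2}\le\Gamma^{-1/4},$$

provided the exponent in $\Gamma\ge(kD\ell)^C$ is large enough.

**Step 5: average.** For the side information fixed in Step 1, the improvement over the zero estimator is at most $C\Gamma^{-1/2}$. For any other side information it is at most $16k$, since $\|BB^\top\|_F^2\le16k$. The overall improvement is thus at most $Ck\Gamma^{-1/2}$. Since $\|BB^\top\|_F^2\ge k/16$, the theorem follows. ∎

### A.6 Proof of Corollary 5.7

The number of tasks at each level concentrates in the random instance, so the upper bounds below also hold there.

**Part 1.** Apply Theorem 5.1 with $m=\lfloor d/2\rfloor$, and Theorem 5.5 with $h=N$ and $\Gamma=d^{1/4}$.

For exhaustive search, use all samples and write $X_t^\top y_t/N=v_t+\xi_t$. Maximize $\|\sum_t\epsilon_t(v_t+\xi_t)\|$ over $\epsilon\in\{0,\pm1\}^T$ with at most $d$ nonzero entries.

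W.h.p., each $\xi_t$ has component at most $C\sqrt{\ell/N}$ along $B^*$. Given the labels, its orthogonal component is Gaussian with covariance at most $CI/N$. A union bound over the at most $(2T+1)^d$ choices of $\epsilon$ gives $\|\sum_t\epsilon_t\xi_t\|\le Cd\sqrt{\ell/N}$.

The maximum is at least $cd$, and $\sum_t\epsilon_tv_t$ is always parallel to $B^*$. So the direction of the maximizing sum has error at most $C\ell/N$.

**Part 2.** The three levels have total strengths $d^{0.65}$, $d^{0.85}$ and $d^{1.05}$. They verify (L) for $h>d^{0.4}/\Lambda$, for $d^{0.2}/\Lambda<h\le d^{0.4}/\Lambda$, and for $h\le d^{0.2}/\Lambda$, respectively. The prefix ending at the third level has $\varepsilon_m^2=O(d^{-0.05})$, with or without the middle level. Without it, (H) holds with $h=d^{0.2}$ and $\Gamma=d^{0.05}/2$.

**Part 3.** Take a planted clique instance with $K=d^{0.4}$ and $m=d^{0.9}$. Let $\phi$ be the standard Gaussian density and $\tau=c/\sqrt{\log d}$.

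Replace each entry $1$ by a sample of $\mathcal N(\tau,1)$. Replace each entry $0$ by a sample from the density proportional to $(2\phi(x)-\phi(x-\tau))_+$. A uniform bit then becomes $\mathcal N(0,1)$ up to total variation $d^{-10}$.

Multiply each column by a random sign. Add and subtract an independent standard Gaussian matrix, and divide by $\sqrt2$. This gives two copies $b_t,b_t'$ of each column, with independent standard Gaussian noise. In a planted column, their mean is $\pm\tau\sqrt{K/2}\,B^*$, where $B^*$ is the normalized indicator of the planted rows. In the other columns it is zero.

Draw Gaussian covariates $X_t$. W.h.p. $\|X_t\|^2\le4N$, and we can set

$$y_t=\frac{X_tb_t}{2\sqrt N}+\Big(I-\frac{X_tX_t^\top}{4N}\Big)^{1/2}z_t .$$

This is a shuffled MTL instance in which $m$ tasks have $\rho=\tau^2K/(8N)$, except that their noise variance is $1$ rather than $1-\rho$. The discrepancy has relative entropy $O(mN\rho^2)=o(1)$. For this profile, Theorem 5.1 gives error $\widetilde O(d^{-0.3})$ with a curriculum.

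Run a learner without a curriculum on these data, and test whether $\max_t|\langle b_t',\widehat B\rangle|\ge d^{0.1}$. With no planted submatrix, the maximum is $O(\sqrt{\log d})$ with probability $1-o(1)$. With one, error at most $1/2$ makes it at least $c\tau\sqrt K\ge d^{0.1}$ with probability $1-o(1)$. A successful polynomial-time learner would therefore contradict the conjecture. ∎

## B Technical Lemmas

**Lemma B.1 (one batch).**

(a) Fix $B$ with $b\le R$ orthonormal columns, and let $s_t^2=\sigma_t^2+\|(I-BB^\top)v_t\|^2$. The fitted head is $\widehat w_t=B^\top v_t+e_t$. Given $X_tB$, the error $e_t$ is centered Gaussian, and w.h.p. its covariance is at most $4s_t^2I/n$. In particular, $\|e_t\|^2\le Cs_t^2(b+\ell)/n$ w.h.p. The residual sum of squares has law $s_t^2\chi^2_{n-b}$.

(b) Fix vectors $\Delta_t$, $t\in S$, in a subspace $\mathcal V\supseteq\mathrm{span}\,U^*$ of dimension at most $3r$, with $\|\Delta_t\|^2+\sigma_t^2\le2s^2$. Let $\Xi$ have columns $X_t^\top(X_t\Delta_t+\sigma_tz_t)/n-\Delta_t$. For fixed $\Psi\in\mathbb R^{|S|\times k}$, w.h.p.

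$$\|\Xi\Psi\|\le Cs\|\Psi\|\sqrt{d/n},\qquad\|U^{*\top}\Xi\Psi\|\le Cs\|\Psi\|\sqrt{(k+\ell)/n}.$$

*Proof.* (a) We have $y_t=X_tB\,B^\top v_t+s_t\zeta$, where $\zeta$ is standard Gaussian and independent of $X_tB$. W.h.p., the least singular value of $X_tB$ is at least $\sqrt n/2$. The claims are now the usual facts about least squares.

(b) For unit vectors $x,x'$, the quantity $x^\top\Xi\Psi x'$ is a weighted sum of independent centered variables with sub-exponential norm at most $Cs$. The weights have Euclidean norm at most $\|\Psi\|/\sqrt n$ and maximum at most $\|\Psi\|/n$. By Bernstein's inequality, for $p\le n$ its absolute value exceeds $Cs\|\Psi\|\sqrt{p/n}$ with probability at most $2e^{-p}$. Nets give the second bound, and also the first bound for the component in $\mathcal V$.

Given the residuals $X_t\Delta_t+\sigma_tz_t$, the components of the columns in $\mathcal V^\perp$ are independent centered Gaussians. W.h.p. their covariances are at most $Cs^2I/n$. A Gaussian net bound completes the proof. ∎

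**Lemma B.2 (training).** Fix a set $S$ and its heads, with $|S|\ge r$ and $\sigma_t\le\bar\sigma\le1$ on $S$. There is a constant $c_0$ such that the following holds w.h.p. for the output $B$ of Train$(S)$.

- If $\gamma\le c_0$, then $\tan^2(B)\le C(\alpha+\gamma)+e^{-\ell}$.
- If also $\alpha\le c_0$, then $\tan^2(B)\le C\bar\sigma^2(\alpha+\gamma)+e^{-\ell}$.

*Proof.* Put $m=|S|$, $k'=k+\ell$ and $\lambda=\lambda(S)$. Write $(v_t)_{t\in S}=U^*W$. Let $A=WW^\top\succeq\lambda I$, and let $O=W^\top A^{-1/2}$, which has orthonormal columns. Put

$$\bar x=c_1\min(n\lambda,d)/k',$$

where $c_1$ is a small constant chosen before $c_0$ and $C_1$. We have

$$n\lambda=\sqrt{dm/\gamma}\ge k'/\sqrt\gamma,\qquad \frac{\alpha k'}{n\lambda}\le\gamma,\qquad \frac{\alpha k'}d=\frac{k'}{n\lambda}.$$

So $\bar x/(1+\alpha)$ exceeds any prescribed constant once $c_0$ is small.

*The gradient step.* Let $x=\tan^2(B)$ and $s^2=\bar\sigma^2+4\sin^2(B)\le5$. The new span contains the columns of $(U^*W+\Xi)\widehat W^\top$, where $\Xi$ is as in Lemma B.1(b) with $\Delta_t=v_t-B\widehat w_t$. Lemma B.1(a) verifies the bound on $\Delta_t$. The same holds at initialization, with $B=0$ and $s^2=5$.

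Suppose $\Psi$ is chosen before the gradient batch is drawn, has its columns in the row space of $\widehat W$, and satisfies $W\Psi=I$. Then the new span contains $U^*+\Xi\Psi$. Lemma B.1(b) gives

$$x^+\le Cs^2\|\Psi\|^2d/n,\qquad\text{provided the right side is at most }\bar x.\tag{9}$$

Here the proviso ensures $\|U^{*\top}\Xi\Psi\|\le1/2$.

*Initialization.* The $k\times r$ Gaussian matrices $U^{*\top}G_0$ and $O^\top\widehat W^\top$ have least singular value at least $\sqrt r/2$ w.h.p. If $n\lambda\ge d$, the columns of $G_0$ alone give $x\le Cd/r\le\bar x$.

Otherwise, take $\Psi=\widehat W^\top(O^\top\widehat W^\top)^\dagger A^{-1/2}$. Then $W\Psi=I$ and $\|\Psi\|^2\le Cm/(r\lambda)$. By (9), $x\le C\gamma n\lambda/r\le\bar x$.

*Iteration.* Assume $x\le\bar x$. Let $Q=B^\top U^*$ and $K=Q(Q^\top Q)^{-1}$, so that $\|K\|^2=1+x$. By Lemma B.1(a), $\widehat W=QW+E$, where $E$ has independent, conditionally Gaussian columns. Net bounds give

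$$\|O^\top E^\top K\|^2\le Cs^2(1+x)\frac{k'}n,\qquad\|E^\top K\|^2\le Cs^2(1+x)\frac mn .$$

Put $F=\widehat W^\top KA^{-1/2}=O+E^\top KA^{-1/2}$. The first bound and $x\le\bar x$ give $\|O^\top F-I\|\le1/2$. Then $\Psi=F(O^\top F)^{-1}A^{-1/2}$ satisfies $W\Psi=I$ and

$$\|\Psi\|^2\le\frac C\lambda\Big(1+\frac{(1+x)m}{n\lambda}\Big).$$

By (9),

$$x^+\le Cs^2\big(\alpha+\gamma(1+x)\big).\tag{10}$$

For small $c_0$, the right side is at most $C(\alpha+\gamma)+x/2\le\bar x$. So the proviso holds, the induction continues, and the first claim follows.

Finally, $s^2(1+x)\le\bar\sigma^2+5x$. If $\alpha\le c_0$, then (10) gives $x^+\le C\bar\sigma^2(\alpha+\gamma)+x/2$, which proves the second claim. ∎

Selecting tasks by score could favor a few head directions and destroy diversity. The next lemma shows that some threshold avoids this, however anisotropic the current representation is.

**Lemma B.3 (selection).** Let $m\ge\Lambda k$, and consider a group containing at least $m/(2J)$ tasks of $[m]$. Let $M$ be a matrix with $k$ columns, independent of the group's heads, with $q=\|M\|_F^2/k\le4$. Suppose that w.h.p. the scores satisfy

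$$\big|g_t-\sqrt{\rho_t}\,\|Mu_t\|\big|\le\nu,\qquad\text{where }\nu\ge e^{-\ell}\text{ and }\rho_mq\ge C\ell^2\nu^2 .$$

Then w.h.p. some grid value $\theta$ gives a set $S=\{g_t\ge\theta\}$ with

$$|S|\ge cm/\ell,\qquad\lambda(S)\ge\frac{c|S|\rho_m}{k\ell^3}.$$

*Proof.* Within the group, let $S^\circ(\theta)=\{t:\sqrt{\rho_t}\|Mu_t\|\ge\theta\}$ and $f(\theta)=\mathbb E|S^\circ(\theta)|$. Put $\theta_0=\sqrt{\rho_mq}/2$. Since $\mathbb E\|Mu\|^2=q$ and $\mathbb E\|Mu\|^4\le3q^2$, the Paley–Zygmund inequality gives $f(\theta_0)\ge cm/\ell$.

The function $f$ is nonincreasing and at most $T$, so it doubles at most $\log_2T$ times as $\theta$ falls from $\theta_0$. If the constant in $\eta$ is small enough, there is therefore a grid value $\theta$ such that

$$f\big(\theta/(1+\eta)\big)\le2f\big(\theta(1+\eta)^4\big)=:2f_0,$$

with both arguments in $[\theta_0/2,\theta_0]$. Since $\nu\le\eta\theta/2$,

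$$S':=S^\circ\big(\theta(1+\eta)\big)\subseteq S\subseteq S^\circ\big(\theta/(1+\eta)\big).$$

Chernoff's bound gives $f_0/2\le|S|\le4f_0$, which proves the first claim.

For diversity, fix unit vectors $u,x\in\mathbb R^k$. Let $\tilde u=u+\eta\zeta/\sqrt k$ with $\zeta$ standard Gaussian. Consider three events:

- $\|M\tilde u\|\ge\|Mu\|$, which has probability at least $1/2$ by symmetry of $\zeta$;
- $\|\tilde u\|\le1+3\eta$, which has probability at least $8/9$ by Markov's inequality;
- $|x^\top\tilde u|\ge\eta/(8\sqrt k)$, which has probability at least $9/10$.

All three hold with probability at least $1/4$. If $u$ is uniform, then so is $\tilde u/\|\tilde u\|$. It follows that

$$\mathbb E\big[\mathbf 1\{t\in S'\}(x^\top u_t)^2\big]\ge\frac{c\eta^2}k\,\mathbb P\big(t\in S^\circ(\theta(1+\eta)^4)\big).$$

Sum over $t$ and apply Lemma C.1. W.h.p., $\sum_{t\in S'}u_tu_t^\top\succeq c\eta^2f_0I/k$.

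Also, w.h.p. $\|Mu_t\|^2\le C\ell q$ for all $t$, so every $t\in S'$ has $\rho_t\ge c\rho_m/\ell$. Together with $|S|\le4f_0$, this gives the bound on $\lambda(S)$. ∎

**Lemma B.4 (output step).** W.h.p., if both runs return spans of error at most $b$, then $\sin^2(\widehat B)\le16b$.

*Proof.* Let $\mathcal U=\mathrm{span}\,U^*$. Project the span from run $i$ onto $\mathcal U^\perp$, and let $\Pi_i$ be the projection onto the image. Given the heads, the two runs are independent, and their laws are invariant under rotations of $\mathcal U^\perp$. Since $R\le cd$, w.h.p. $\|\Pi_1\Pi_2\|\le1/2$, and hence $\Pi_1+\Pi_2\preceq\frac32I$.

Let $A=2I-P_1-P_2\succeq0$. For $x\in\mathcal U^\perp$ we have $\|P_ix\|\le\|\Pi_ix\|$, so $x^\top Ax\ge\|x\|^2/2$. For $x\in\mathcal U$ we have $x^\top Ax\le2b\|x\|^2$. By the min–max principle, the latter bound also holds on the span of $\widehat B$.

For a unit vector $x=x_\parallel+x_\perp$ in that span,

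$$\|x_\perp\|/\sqrt2\le\|A^{1/2}x\|+\|A^{1/2}x_\parallel\|\le2\sqrt{2b}.$$

Both spans have dimension $k$, so the claim follows. ∎

## C Auxiliary Lemmas

**Lemma C.1 (matrix Chernoff; Tropp, 2012).** Let $A_t$ be independent $k\times k$ matrices with $0\preceq A_t\preceq I$ and $\sum_t\mathbb EA_t\succeq\mu I$. Then $\sum_tA_t\succeq\mu I/2$ with probability at least $1-ke^{-\mu/8}$.

**Lemma C.2 (van Trees; Gill and Levit, 1995).** Let a parameter $\Theta$ with compact support and data $y$ have a joint density $f(\Theta,y)$ that is absolutely continuous in $\Theta$ along a unit direction $e$. If $0<\mathbb E(\partial_e\log f)^2<\infty$, then every estimator satisfies

$$\mathbb E\langle\widehat\Theta-\Theta,e\rangle^2\ge\frac1{\mathbb E(\partial_e\log f)^2}.$$

**Lemma C.3 (Schramm and Wein, 2022, Theorem 2.2).** Let $Y=S+\tau G$, where $G$ is standard Gaussian and independent of the vector $S$ and the scalar $x$, and all moments are finite. Define $\Phi_\beta$ by the formal identity

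$$\sum_\beta\Phi_\beta z^\beta=\frac{\mathbb E[xe^{z^\top S}]}{\mathbb E[e^{z^\top S}]}.$$

The right side is unchanged if $S$ is replaced by $Y$. Every polynomial $f$ of degree at most $D$ satisfies

$$\mathbb E(f(Y)-x)^2\ge\mathbb Ex^2-\sum_{|\beta|\le D}\tau^{-2|\beta|}\,\beta!\,\Phi_\beta^2 .$$
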